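# Limit Values of Two-Scale Controlled PDMP whose Fast Dynamics Are Nonexpansive for a Smooth Gauge

Claude

*Autonomous unpublished manuscript*

This note deals with discounted control of piecewise deterministic Markov processes with generator $\mathcal B+\varepsilon^{-1}\mathcal A$ on a compact invariant set. The fast part $\mathcal A$ need not be ergodic, and the slow part $\mathcal B$ may act on every variable. We assume that $\mathcal A$ is nonexpansive for a $C^1$ gauge, such as the squared Euclidean distance, under a pairing of controls that keeps the slow data and the costs close. Then the value functions converge uniformly, and the limit is the value of an $\varepsilon$-free linear program. The smoothness is sharp: given a norm and $p\ge1$, all systems whose fast part is nonexpansive in $p$-th mean have a limit value if and only if $p>1$ and the norm is differentiable away from the origin.

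## 1. Introduction

Goreac and Serea [1] describe asymptotically optimal occupation measures for two-scale piecewise deterministic Markov processes (PDMP). They assume that the value functions converge, point out that the limit dynamics are often unknown, and suggest nonexpansive properties in the spirit of [2] as a way to obtain convergence. We prove such a convergence theorem, identify the limit, and determine the norms for which the approach works.

Classical averaging relies on ergodicity, controllability or dissipativity of the fast motion [3, 4], or on a decomposition of finitely many regimes into classes [5]. Nonexpansivity requires none of these. Quincampoix and Renault [6] showed that it yields a long-run value for a one-scale system, for any norm and even for merely continuous gauges. Stochastic versions are in [2, 7], and representation formulas in [8, 9, 10]. These papers correspond to $\mathcal B=0$.

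The closest two-scale result known to us is due to Quincampoix and Sedrakyan [11]. It concerns deterministic, weakly coupled systems, in which the slow motion does not affect the fast one. When it does, it keeps pushing the state away from the recurrent set of the fast motion. The fast response, which is amplified by $1/\varepsilon$, then enters the limit.

Section 2 contains the assumptions. They cover nonexpansive flows and switch processes under an arbitrary slow perturbation, as well as some fully coupled ergodic models. In Section 3 we build a penalization under which sup-convolution preserves approximate subsolutions, uniformly in $\varepsilon$.

In Section 4 we prove convergence and give dual and primal formulations of the limit (Theorem 4.1). The difficulty is to pass to the limit in $\mathcal Bv^\varepsilon$, which contains a gradient, against invariant measures of $\mathcal A$, which may be singular. A $C^1$ gauge gives one-sided control of this gradient, and one side turns out to suffice for both the upper and the lower bound. The ingredients we borrow are sup-convolution [12], perturbed test functions [13], and the description of a limit as a maximal function subject to constraints on invariant measures [8, 9].

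In Section 5 we show that convergence can fail for every nonsmooth norm, and for every norm when $p=1$, even without control and with $C^\infty$ coefficients (Theorem 5.1). So the one-scale theory of [6] does not extend to two scales in full generality. Smoothness of the norm plays a comparable part in Reich's theorem on resolvents of accretive operators [14].

## 2. Two-Scale Controlled PDMP and Standing Assumptions

Let $U$ be a compact metric space and $K\subset\mathbb R^d$ a compact set. The fast characteristics are a vector field $a$ and a jump kernel $\mu$. The slow ones are $b$ and $\nu$. Each kernel is the product of a jump rate and a transition measure.

### 2.1. Standing Assumptions

**(A1)** The fields $a,b:\mathbb R^d\times U\to\mathbb R^d$ are continuous, and Lipschitz in the state uniformly in the control.

**(A2)** The kernels $\mu,\nu$ are weakly continuous maps from $K\times U$ to the finite positive measures on $K$.

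**(A3)** If $z$ is a point of $K$ nearest to $\xi\in\mathbb R^d$, then $\langle a(z,u),\xi-z\rangle\le0$ and $\langle b(z,u),\xi-z\rangle\le0$ for all $u$.

By Gronwall's lemma, $K$ is invariant under the controlled flows of $a$, of $b$ and of $f^\varepsilon=b+a/\varepsilon$. The process $Z^\varepsilon$ follows $f^\varepsilon$ and jumps according to $\kappa^\varepsilon=\nu+\mu/\varepsilon$, whose total mass $\lambda^\varepsilon$ is the jump rate. Between two jumps, the control is a Borel function of time and of the earlier jump times and post-jump positions. For $g\in C(K\times U)$, set
$$v_g^\varepsilon(z)=\inf_u\mathbb E_z\int_0^\infty e^{-t}g(Z^\varepsilon_t,u_t)\,dt,\qquad z\in K.$$
In the model of [1], the state is $(y_1,y_2)$, the slow characteristics move only $y_1$, and the fast ones move only $y_2$. We do not need this splitting.

For $\varphi\in C(K)$ and $q\in\mathbb R^d$, write
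$$\mathcal A[\varphi,q](z,u)=\langle q,a(z,u)\rangle+\int_K(\varphi(\zeta)-\varphi(z))\,\mu(z,u,d\zeta).$$
If $\varphi$ has one-sided directional derivatives, $\mathcal A\varphi(z,u)$ is the same expression with $\varphi'(z;a(z,u))$ as its first term. Define $\mathcal B$ likewise from $(b,\nu)$, and put $\mathcal L^\varepsilon=\mathcal B+\varepsilon^{-1}\mathcal A$.

### 2.2. The Nonexpansive Assumption

Fix $\bar\lambda>0$ at least twice as large as all masses of $\mu$ and $\nu$. A *pairing* is a tuple $e=(z,z',u,u',\pi,\varpi)$ with $z,z'\in K$ and $u,u'\in U$. Here $\pi$ is a positive measure on $K^2$ with marginals
$$\mu(z,u,\cdot)+(\bar\lambda-\mu(z,u,K))\delta_z\quad\text{and}\quad\mu(z',u',\cdot)+(\bar\lambda-\mu(z',u',K))\delta_{z'},$$
and $\varpi$ couples the slow jumps in the same way. The pairings form a compact metrizable space. The coupled fast generator is
$$\hat{\mathcal A}\Phi(e)=\Phi'\big((z,z');(a(z,u),a(z',u'))\big)+\int_{K^2}\big(\Phi-\Phi(z,z')\big)\,d\pi,$$
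and $\hat{\mathcal B}$ is defined with $b$ and $\varpi$. Both are continuous in $e$ when $\Phi\in C^1(\mathbb R^{2d})$.

Write $z=(x,y)\in\mathbb R^N\times\mathbb R^M$. The block $x$ holds the slow variables and the non-ergodic fast ones. The block $y$, which may be absent, holds fast variables that forget their initial value.

A *smooth gauge* is a function $\Delta\in C^1(\mathbb R^{2N};\mathbb R_+)$ such that, for some $p>1$ and $C>0$ and all $z,z'\in K$,
$$C^{-1}|x-x'|^p\le\Delta(x,x')\le C|x-x'|^p,\quad|\nabla\Delta|\le C|x-x'|^{p-1},\quad|\nabla_x\Delta+\nabla_{x'}\Delta|\le C|x-x'|^p.\tag{1}$$
The main example is $\|x-x'\|^p$, where $p>1$ and the norm is differentiable away from $0$. A *modulus* is a continuous, concave, nondecreasing function on $\mathbb R_+$ vanishing at $0$.

**Assumption (N).** There are a smooth gauge $\Delta$, a constant $C$, a modulus $\omega$ and a set $E$ of pairings such that every $(z,z',u)\in K^2\times U$ occurs in $E$ and the following hold on $E$.

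- **(N1)** $\hat{\mathcal A}\Delta\le0$.
- **(N2)** For each $\eta>0$ there is $\rho\in C^1(\mathbb R^{2d})$ with $|y-y'|+\hat{\mathcal A}\rho\le C|x-x'|+\eta$.
- **(N3)** $|b(z,u)-b(z',u')|\le C|z-z'|$ and $\int|\zeta-\zeta'|\,d\varpi\le\omega(|z-z'|)$.

A cost $g\in C(K\times U)$ is *admissible* if $|g(z,u)-g(z',u')|$ is bounded on $E$ by a modulus of $|z-z'|$. All these inequalities pass to the closure, so we take $E$ compact.

**Remark 2.1.** Condition (N2) is void if there is no block $y$. Every $g\in C(K)$ is admissible. If $u'=u$ on $E$, every continuous cost is admissible, and (N3) follows from (A1) and (A2) by taking for $\varpi$ an optimal transport plan. In that case (N) places no restriction on the slow part. Condition (N3) is also automatic if $u'$ differs from $u$ only in components on which $(b,\nu)$ does not depend.

**Example 2.1.** In (b)–(d) we take $u'=u$.

(a) Without fast jumps, with $x=z$ and $\Delta=|z-z'|^2$, (N1) is the condition of [6, Proposition 1.1]:
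$$\sup_u\inf_{u'}\langle a(z,u)-a(z',u'),z-z'\rangle\le0.$$

(b) Consider a switch process, of the kind studied in [2], with state $z=(\xi,i)$ and finitely many modes $i$ at mutual distances at least $r$. Let the fast flows be nonexpansive in $\xi$. Let the fast jumps to $(J_{ij}(\xi,u),j)$ occur at rates $q_{ij}(u)$, with $J_{ij}(\cdot,u)$ 1-Lipschitz. Then (N) holds with $x=z$ and $\Delta=1-(1-|z-z'|^2/r^2)_+^2$. Indeed, copies in the same mode can jump together, and $\Delta$ is maximal for copies in different modes. The slow rates may depend on the whole state.

(c) In the model of [1] without fast jumps, let the fast field be $a_0(y_2-Hy_1,u)$, where $H$ is a matrix and $-a_0(\cdot,u)$ is monotone. This system is fully coupled and in general not ergodic. It satisfies (N) with $x=z$ and $\Delta=|y_1-y_1'|^2+|y_2-y_2'-H(y_1-y_1')|^2$.

(d) In the model of [1], take $x=y_1$, $y=y_2$ and $\Delta=|x-x'|^2$, so that (N1) is trivial. If the fast motion is a uniformly dissipative flow, (N2) holds with a multiple of $(|y-y'|^2+\eta^2)^{1/2}$. Suppose instead that $y$ switches between basis vectors at rates Lipschitz in $x$, and that the rates into one given regime are bounded away from $0$. Letting the copies jump to a common regime as often as possible gives $\hat{\mathcal A}|y-y'|^2\le-c|y-y'|+C|x-x'|$ with $c>0$, hence (N2).

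## 3. Doubling the Variables Uniformly in the Scale

### 3.1. Classical Tools

The first lemma is standard dynamic programming (cf. [15, 16]). We recall the proof in the form we need.

**Lemma 3.1.** *The function $v=v_g^\varepsilon$ is continuous on $K$.*

*(i) If $\phi\in C^1$ and $v-\phi$ attains its maximum over $K$ at $z$, then $v(z)\le g(z,u)+\mathcal L^\varepsilon[v,\nabla\phi(z)](z,u)$ for all $u$.*

*(ii) Let $W$ be locally Lipschitz on $\mathbb R^d$ and let $\theta\in\mathbb R$. Suppose that, at each $z\in K$, some $C^1$ function touches $W$ from below with a gradient $q$ satisfying $W(z)\le g(z,u)+\mathcal L^\varepsilon[W,q](z,u)+\theta$ for all $u$. Then $W\le v+\theta$ on $K$.*

*Proof.* For a measurable control $u_t$, let $z_t$ be the flow of $f^\varepsilon$ from $z$, and let $D_t=\exp(-\int_0^t(1+\lambda^\varepsilon(z_s,u_s))ds)$. For $w\in C(K)$, put
$$Tw(z)=\inf_{u}\int_0^\infty D_t\Big(g(z_t,u_t)+\int w(\zeta)\,\kappa^\varepsilon(z_t,u_t,d\zeta)\Big)dt.$$
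These integrals are continuous in $z$, uniformly in the control. So $T$ acts on $C(K)$, and nearly optimal controls can be chosen to depend on $z$ through a finite Borel partition. The map $T$ is monotone and is a contraction of ratio $\|\lambda^\varepsilon\|_\infty/(1+\|\lambda^\varepsilon\|_\infty)$. Conditioning at successive jumps shows that no control costs less than its fixed point, and that the nearly optimal controls cost arbitrarily little more. Hence the fixed point is $v$.

For (i), hold $u$ constant on $[0,h]$ in $v=Tv$. Use $v(z_h)\le v(z)+\phi(z_h)-\phi(z)$, divide by $h$, and let $h\to0$.

For (ii), we may take $\theta=0$. At almost every time, both $z_t$ and $W(z_t)$ are differentiable, and then $\frac d{dt}W(z_t)=\langle q,\dot z_t\rangle$. Thus $\frac d{dt}(D_tW(z_t))\ge-D_t(g+\int W\,d\kappa^\varepsilon)$. It follows that $W\le TW$, and so $W\le v$. ∎

**Lemma 3.2.** *Let $X$ be a compact metric space, $Y$ a linear subspace of $C(X)$, and $h\in C(X)$. Suppose $\int h\,dm\ge0$ for every probability measure $m$ that annihilates $Y$. Then for every $\delta>0$ there is $k\in Y$ with $h+k\ge-\delta$.*

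*Proof.* Otherwise $h+\delta+Y$ misses the open cone of strictly positive functions. Separation gives a probability measure $m$ with $\int(h+\delta+k)\,dm\le0$ for all $k\in Y$. This $m$ annihilates $Y$ and satisfies $\int h\,dm\le-\delta$, a contradiction. ∎

We call $\varphi$ *lower-$C^1$* if $\varphi(z)=\max_{s\in\Sigma}\phi(z,s)$ on $\mathbb R^d$, with $\Sigma$ compact metric and $\phi,\nabla_z\phi$ continuous. These functions form a convex cone. Given such a representation, let $D\varphi(z)$ be the set of gradients $\nabla_z\phi(z,s)$ at maximizing indices $s$. This set-valued map is locally bounded and has a closed graph. By Danskin's theorem [17, Theorem 10.31], $\varphi$ is locally Lipschitz and
$$\varphi'(z;\xi)=\max_{q\in D\varphi(z)}\langle q,\xi\rangle.$$
In particular, $\mathcal B\varphi$ is bounded and upper semicontinuous on $K\times U$.

The set of invariant measures of the fast motion is
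$$\mathcal M=\Big\{\gamma\in\mathcal P(K\times U):\int\mathcal A\psi\,d\gamma=0\text{ for all }\psi\in C^1(\mathbb R^d)\Big\}.$$

**Lemma 3.3.** *If $\varphi$ is lower-$C^1$ and $\gamma\in\mathcal M$, then $\int\min_{q\in D\varphi(z)}\mathcal A[\varphi,q](z,u)\,d\gamma\le0$.*

*Proof.* Let $\varphi_k$ be mollifications of $\varphi$. Where $\nabla\varphi$ exists, it belongs to $D\varphi$. So, for every $z$, the cluster points of $\nabla\varphi_k(z)$ lie in the convex hull of $D\varphi(z)$. Apply Fatou's lemma to $\int\mathcal A\varphi_k\,d\gamma=0$. ∎

### 3.2. A Penalization That Converges in $C^1$

**Proposition 3.1.** *Assume (N). Let $g$ be admissible and $\delta>0$. There are $\Psi,\chi\in C^1(\mathbb R^{2d})$, independent of $\varepsilon$, such that for all small $\varepsilon$ the function $\Psi_\varepsilon=\Psi+\varepsilon\chi$ satisfies*
$$\Psi_\varepsilon(z,z')\le2\delta\quad\text{if }z,z'\in K\text{ and }x=x',\tag{2}$$
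$$|g(z,u)-g(z',u')|+(\hat{\mathcal B}+\varepsilon^{-1}\hat{\mathcal A})\Psi_\varepsilon-\Psi_\varepsilon\le2\delta\quad\text{on }E.\tag{3}$$

*Proof.* For $\eta\in(0,1]$, let $\sigma=(\Delta+\eta^p)^{1/p}$. All constants and moduli below are independent of $\eta$. Call $m\in\mathcal P(E)$ *stationary* if $\int\hat{\mathcal A}\Phi\,dm=0$ for all $\Phi\in C^1$.

*Step 1: stationary pairings.* Let $m$ be stationary. By (N1), $\hat{\mathcal A}\Delta=0$ holds $m$-a.e. Now integrate the identity
$$\hat{\mathcal A}(\Delta^2)=2\Delta\,\hat{\mathcal A}\Delta+\int(\Delta-\Delta(x,x'))^2\,d\pi.$$
It shows that, for $m$-a.e. pairing, the jumps leave $\Delta$ unchanged. The drift term of $\hat{\mathcal A}\Delta$ then vanishes too. Hence $\hat{\mathcal A}(k(\Delta)\rho)=k(\Delta)\hat{\mathcal A}\rho$ holds $m$-a.e., for all $k\in C^1(\mathbb R)$ and $\rho\in C^1$. For $k\ge0$, (N2) gives
$$\int k(\Delta)|y-y'|\,dm\le\int k(\Delta)(C|x-x'|+\eta)\,dm.$$
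Since $k$ is arbitrary, (1) yields a constant $C_1$ such that
$$\mathbb E_m\big[\,|z-z'|\;\big|\;\sigma\big]\le C_1\sigma.\tag{4}$$

*Step 2: the slow part.* By (1) and (N3), the drift term of $\hat{\mathcal B}\Delta$ is at most a constant times $|x-x'|^{p-1}|z-z'|$. So the drift term of $\hat{\mathcal B}\sigma$ is at most $C_2|z-z'|$. The mean post-jump value $\bar\sigma=\bar\lambda^{-1}\int\sigma\,d\varpi$ is bounded, and $\bar\sigma\le\sigma+C_3\,\omega(|z-z'|)$. By (4) and Jensen's inequality, there is a bounded, nonzero modulus $\omega_1$, independent of $m$, with
$$\mathbb E_m[\bar\sigma\mid\sigma]\le\omega_1(\sigma),\qquad\mathbb E_m\big[\,|g(z,u)-g(z',u')|\;\big|\;\sigma\big]\le\omega_1(\sigma).\tag{5}$$
Replacing $\omega_1(\tau)$ by $\int_1^2\omega_1(s\tau)\,ds$, we may assume that it is $C^1$ on $(0,\infty)$.

*Step 3: a concave change of gauge.* Let $\omega_k$ be the $k$-th iterate of $\omega_1$. Set $\vartheta=\bar\lambda/(\bar\lambda+\frac13)$, and choose $\beta\in(0,1]$ with $3C_1C_2\beta\le1$. Define
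$$F=R\sum_{k\ge1}\vartheta^k\omega_k^\beta,$$
where $R$ is so large that $R\vartheta\omega_1^\beta\ge3\omega_1$. The $\omega_k$ are uniformly bounded moduli, and $\tau\omega_k'(\tau)\le\omega_k(\tau)$ by concavity. Hence $F$ is a modulus, it is $C^1$ on $(0,\infty)$, and
$$\omega_1\le\tfrac13F,\qquad C_1C_2\,\tau F'(\tau)\le\tfrac13F(\tau),\qquad\bar\lambda\,F\circ\omega_1\le(\bar\lambda+\tfrac13)F.\tag{6}$$
As $F$ does not depend on $\eta$, we can fix $\eta$ with $F(\eta)\le\delta$. Put $\Psi=F(\sigma)$. This is a concave nondecreasing $C^1$ function of $\Delta$, so (N1) gives $\hat{\mathcal A}\Psi\le0$ on $E$.

*Step 4: the corrector.* Let $h=|g(z,u)-g(z',u')|+\hat{\mathcal B}\Psi-\Psi\in C(E)$. For stationary $m$, Jensen's inequality and (4)–(6) give
$$\int h\,dm\le\int\Big(\omega_1(\sigma)+C_1C_2\,\sigma F'(\sigma)+\bar\lambda F(\omega_1(\sigma))-(\bar\lambda+1)F(\sigma)\Big)dm\le0.$$
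By Lemma 3.2, there is $\chi\in C^1$ with $h+\hat{\mathcal A}\chi\le\delta$ on $E$. The left side of (3) is therefore at most $\delta+\varepsilon(\hat{\mathcal B}\chi-\chi)$, which proves (3). Inequality (2) holds because $\Psi=F(\eta)$ when $x=x'$. ∎

### 3.3. Sup-Convolution of Subsolutions

Take $\varepsilon$ so small that (2) and (3) hold. For $w\in C(K)$, define the lower-$C^1$ function
$$W(z)=\max_{z'\in K}\{w(z')-\Psi_\varepsilon(z,z')\},\qquad z\in\mathbb R^d.\tag{7}$$
We call $(z,z')\in K^2$ a *contact pair* if $z'$ attains this maximum.

**Lemma 3.4.** *Let $\theta\in\mathbb R$. Suppose that, for all contact pairs and all $u'\in U$,*
$$w(z')\le g(z',u')+\mathcal L^\varepsilon[w,\nabla_{z'}\Psi_\varepsilon(z,z')](z',u')+\theta.\tag{8}$$
*Then, for all $(z,u)\in K\times U$ and all $q\in DW(z)$,*
$$W(z)\le g(z,u)+\mathcal L^\varepsilon[W,q](z,u)+\theta+2\delta.\tag{9}$$
*Moreover, $w-2\delta\le W\le v_g^\varepsilon+\theta+2\delta$ on $K$.*

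*Proof.* Write $q=-\nabla_z\Psi_\varepsilon(z,z')$ for a contact pair, and put $q'=\nabla_{z'}\Psi_\varepsilon(z,z')$. Complete $(z,z',u)$ to a pairing $e\in E$. For all $\zeta,\zeta'\in K$,
$$W(\zeta)-W(z)\ge w(\zeta')-w(z')-\big(\Psi_\varepsilon(\zeta,\zeta')-\Psi_\varepsilon(z,z')\big).$$
Integrate against $\varpi+\pi/\varepsilon$ and add the drift terms. This gives
$$\mathcal L^\varepsilon[W,q](z,u)\ge\mathcal L^\varepsilon[w,q'](z',u')-(\hat{\mathcal B}+\varepsilon^{-1}\hat{\mathcal A})\Psi_\varepsilon(e).$$
Now (8), (3) and $W(z)=w(z')-\Psi_\varepsilon(z,z')$ yield (9). The upper bound on $W$ follows from Lemma 3.1(ii), and the lower bound from (2). ∎

## 4. The Limit Problem. Asymptotic Optimality

### 4.1. Linearized Formulations

Let $\mathcal S$ be the cone of lower-$C^1$ functions $\varphi$ with $\mathcal A\varphi\ge0$ on $K\times U$. These are observables whose mean cannot be decreased on the fast scale. The dual value is
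$$\Lambda_g^*(z)=\sup\Big\{\varphi(z):\ \varphi\in\mathcal S,\ \int(g+\mathcal B\varphi-\varphi)\,d\gamma\ge0\text{ for all }\gamma\in\mathcal M\Big\}.\tag{10}$$
A function $\varphi$ satisfying these constraints is called *feasible for $g$*. The constraints are linear, since directional derivatives are linear in $\varphi$. For $\mathcal B=0$, this is the type of formula found in [8, 9, 10].

The primal constraint set is
$$\Theta^0(z)=\Big\{\gamma\in\mathcal M:\ \liminf_{\mathcal M\ni\gamma'\to\gamma}\int(\mathcal B\varphi+\varphi(z)-\varphi)\,d\gamma'\le0\text{ for all }\varphi\in\mathcal S\Big\}.\tag{11}$$
The lower limit allows $\gamma'=\gamma$, and it can be dropped when $\varphi\in C^1$.

### 4.2. First Main Result: Existence and Identification of the Limit

**Theorem 4.1.** *Assume (A1)–(A3) and (N), and let $g$ be admissible. As $\varepsilon\to0$, the functions $v_g^\varepsilon$ converge uniformly on $K$, and*
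$$\lim_{\varepsilon\to0}v_g^\varepsilon(z)=\Lambda_g^*(z)=\min_{\gamma\in\Theta^0(z)}\int g\,d\gamma.$$
*The limit depends on $z=(x,y)$ only through $x$.*

*Proof.* For each $\delta>0$ we use the functions $\Psi,\chi$ of Proposition 3.1.

*Step 1: compactness.* Let $W_\varepsilon$ be given by (7) with $w=v_g^\varepsilon$. By Lemma 3.1(i), condition (8) holds with $\theta=0$. So $|W_\varepsilon-v_g^\varepsilon|\le2\delta$ on $K$ for small $\varepsilon$. For fixed $\delta$, the functions $W_\varepsilon$ are uniformly bounded and equi-Lipschitz on $K$. Since $\delta$ is arbitrary, every sequence $v_g^{\varepsilon_n}$ with $\varepsilon_n\to0$ is totally bounded in $C(K)$.

Let $v$ be the uniform limit of such a sequence. To prove convergence, it suffices to show that $v=\Lambda_g^*$. Note also that if $x=x'$, then (2) gives $v_g^\varepsilon(z')-2\delta\le W_\varepsilon(z)\le v_g^\varepsilon(z)+2\delta$. Hence $v$ depends only on $x$.

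*Step 2: $v\le\Lambda_g^*$.* The functions $W_n=W_{\varepsilon_n}$ converge uniformly on $K$ to the lower-$C^1$ function
$$\varphi(z)=\max_{z'\in K}\{v(z')-\Psi(z,z')\}.$$
Limits of maximizers are maximizers, and $\nabla\Psi_{\varepsilon_n}\to\nabla\Psi$ uniformly on $K^2$. Therefore, for $z\in K$,
$$\text{every cluster point of a sequence }q_n\in DW_n(z)\text{ lies in }D\varphi(z).\tag{12}$$
Multiply (9) by $\varepsilon_n$ and pass to the limit. We get $\mathcal A[\varphi,q](z,u)\ge0$ for some $q\in D\varphi(z)$. Thus $\varphi\in\mathcal S$.

Next, apply (9) with the $q$ that minimizes $\mathcal A[W_n,q](z,u)$. Since $\mathcal B[W_n,q]\le\mathcal BW_n$, this gives
$$g+\mathcal BW_n-W_n+\varepsilon_n^{-1}\min_{q\in DW_n}\mathcal A[W_n,q]\ge-2\delta.$$
By Lemma 3.3, $\int(g+\mathcal BW_n-W_n)\,d\gamma\ge-2\delta$ for every $\gamma\in\mathcal M$. The functions $\mathcal BW_n$ are uniformly bounded, and (12) shows that $\limsup_n\mathcal BW_n\le\mathcal B\varphi$ at every point. By Fatou's lemma, $\varphi-2\delta$ is feasible for $g$. As $\varphi\ge v-2\delta$, we obtain $v\le\Lambda_g^*+4\delta$.

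*Step 3: $\Lambda_g^*\le v$.* Now let $\varphi$ be any function feasible for $g$. We cannot apply Lemma 3.2 directly to $g+\mathcal B\varphi-\varphi$, which is only upper semicontinuous. We first replace $\mathcal B\varphi$ by a continuous majorant that is accurate enough at contact points.

Let $\Gamma\subset K^2$ be the compact set of pairs $(z,z')$ such that $z'$ maximizes $\varphi-\Psi(z,\cdot)$ over $K$. The flow of $b(\cdot,u')$ from $z'$ stays in $K$. Differentiating along it, we find
$$\mathcal B\varphi(z',u')\le\mathcal B[\varphi,\nabla_{z'}\Psi(z,z')](z',u')\quad\text{on }\Gamma\times U.$$
The right side is continuous on $K^2\times U$. The function $\mathcal B\varphi$ is a decreasing limit of continuous functions on $K\times U$. By compactness of $\Gamma\times U$, one of them, say $H\ge\mathcal B\varphi$, satisfies
$$H(z',u')<\mathcal B[\varphi,\nabla_{z'}\Psi(z,z')](z',u')+\delta\quad\text{on }\Gamma\times U.\tag{13}$$
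We have $\int(g+H-\varphi)\,d\gamma\ge0$ for all $\gamma\in\mathcal M$. So Lemma 3.2 provides $\psi\in C^1$ with
$$g+H-\varphi+\mathcal A\psi\ge-\delta\quad\text{on }K\times U.\tag{14}$$

Take $w=\varphi+\varepsilon\psi$ in (7). Let $(z,z')$ be a contact pair and $q'=\nabla_{z'}\Psi_\varepsilon(z,z')$. As $\varepsilon\to0$, the contact pairs approach $\Gamma$ uniformly. By (13), for small $\varepsilon$ all of them satisfy
$$\mathcal B[w,q'](z',u')\ge H(z',u')-\delta\quad\text{for all }u'.$$
The flow of $a(\cdot,u')$ also stays in $K$. Maximality at $z'$ therefore gives, with no error term,
$$\mathcal A[w,q'](z',u')\ge\mathcal A\varphi(z',u')+\varepsilon\mathcal A\psi(z',u')\ge\varepsilon\mathcal A\psi(z',u').$$
These two inequalities and (14) give (8) with $\theta=3\delta$, for small $\varepsilon$. By Lemma 3.4, $\varphi+\varepsilon\psi\le v_g^\varepsilon+7\delta$ on $K$. Let $\varepsilon=\varepsilon_n\to0$ and then $\delta\to0$. We obtain $\varphi\le v$, which completes the proof that $v_g^\varepsilon\to\Lambda_g^*$ uniformly.

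*Step 4: the primal formulation.* For $\varphi\in\mathcal S$, the map $\gamma\mapsto\int(\mathcal B\varphi-\varphi)\,d\gamma$ is bounded and affine on the compact convex set $\mathcal M$. Its lower semicontinuous envelope is convex. That envelope is therefore the supremum of the minorants of the form $\gamma\mapsto-\int h\,d\gamma$, with $h\in C(K\times U)$. Such a function is a minorant exactly when $\varphi$ is feasible for $h$. Hence
$$\Theta^0(z)=\Big\{\gamma\in\mathcal M:\ \int h\,d\gamma\ge\Lambda_h^*(z)\text{ for all }h\in C(K\times U)\Big\}.\tag{15}$$

Constant functions show that $\Lambda_h^*\ge\min h$. Step 3, applied to the constant cost $\max h$, shows that $\Lambda_h^*\le\max h$. The map $h\mapsto\Lambda_h^*(z)$ is superadditive and positively homogeneous. By the Hahn–Banach theorem, some linear functional dominates it and agrees with it at $g$.

This functional dominates $h\mapsto\min h$, so it is a probability measure $\gamma$. The function $0$ is feasible for the costs $\pm\mathcal A\psi$, $\psi\in C^1$, so $\gamma\in\mathcal M$. By (15), $\gamma$ belongs to $\Theta^0(z)$ and attains the minimum, which equals $\Lambda_g^*(z)$. ∎

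### 4.3. Occupation Measures and Limit Dynamics

Let $\Theta^\varepsilon(z)$ be the closed convex hull of the occupation measures $\mathbb E_z\int_0^\infty e^{-t}\delta_{(Z_t^\varepsilon,u_t)}dt$. See [1, 18] for its description by linear constraints. Sets of measures are compared in the Hausdorff distance induced by the Wasserstein-1 metric.

**Corollary 4.1.** *Assume (A1)–(A3) and (N) with $u'=u$. Then $\Theta^\varepsilon(z)\to\Theta^0(z)$, uniformly in $z$. A family $\gamma^\varepsilon\in\Theta^\varepsilon(z)$ satisfies $\int g\,d\gamma^\varepsilon-v_g^\varepsilon(z)\to0$ if and only if all its cluster points minimize $\int g\,d\gamma$ over $\Theta^0(z)$. Without the condition $u'=u$, both assertions hold for state marginals and costs $g\in C(K)$.*

*Proof.* The sets are compact and convex. By the minimax theorem, their Hausdorff distance is $\sup_g|v_g^\varepsilon(z)-\Lambda_g^*(z)|$, taken over 1-Lipschitz $g$ vanishing at a fixed point. These costs form a compact set in the uniform norm, and both terms are 1-Lipschitz in $g$. So Theorem 4.1 gives the first assertion, and the second follows by compactness. For marginals, use only costs independent of $u$. ∎

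**Remark 4.1.** Suppose that $\varphi,\psi\in C^1$ satisfy $\mathcal A\varphi\ge0$, $\varphi(z)=\Lambda_g^*(z)$ and $G:=g+\mathcal B\varphi-\varphi+\mathcal A\psi\ge0$. For $\gamma\in\Theta^0(z)$,
$$\int g\,d\gamma-\Lambda_g^*(z)=\int G\,d\gamma-\int(\mathcal B\varphi+\varphi(z)-\varphi)\,d\gamma.$$
So $\gamma$ is optimal exactly when it is supported in $\{G=0\}$, as in [1], *and* the last integral vanishes.

Without ergodicity, supports alone cannot decide optimality. Take $\mathcal B=0$ and $g(z)=z$. Let the fast motion jump from $0$ to the absorbing states $1$ and $-1$, at rates $u$ and $1-u$ with $u\in[\frac13,\frac23]$. Then optimal and non-optimal limit measures can have the same support.

Because the slow part is so general, Theorem 4.1 also applies to nonlinear path functionals. Encode a path $Z$ by its Young measure
$$m_Z=\int_0^\infty e^{-t}\delta_{(e^{-t},Z_t)}\,dt\in\mathcal P([0,1]\times K).$$

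**Corollary 4.2.** *Assume (A1)–(A3) and (N), and fix $z\in K$. For every continuous function $\Phi$ on $\mathcal P([0,1]\times K)$, the value $\inf_u\mathbb E_z\Phi(m_{Z^\varepsilon})$ converges as $\varepsilon\to0$. If there are no jumps, the closures of the sets of attainable measures $m_{Z^\varepsilon}$ converge in the Hausdorff distance.*

*Proof.* By the Stone–Weierstrass theorem, we may take $\Phi(m)=P(\int g_1\,dm,\dots,\int g_k\,dm)$. Here $P$ is a polynomial, and the $g_j$ are Lipschitz, compactly supported and bounded by $1$.

Add to the block $x$ the slow variables $\dot s=-s$ and $\dot w_j=s\,g_j(s,Z)$, started at $(1,0)$. They remain in the compact set $\{0\le s\le1,\ |w_j|\le1-s\}$. They are determined by the past, so they add no controls. The enlarged system satisfies (A1)–(A3) and (N), with gauge $\Delta+|(s,w)-(s',w')|^p$.

Apply Theorem 4.1 to the cost $P(w)k_\eta(s)$, where $k_\eta$ is a continuous probability density supported in $[0,\eta]$. We have $|w_j(t)-w_j(\infty)|\le e^{-t}$. So, as $\eta\to0$, the discounted cost tends to $P(w(\infty))=\Phi(m_Z)$, uniformly over all paths. This proves the first assertion.

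For the second, take $\Phi=\operatorname{dist}(\cdot,m)$. The distance functions to the attainable sets then converge at each $m$. They are 1-Lipschitz on a compact space, so they converge uniformly, which gives Hausdorff convergence. ∎

## 5. Second Main Result: Smoothness Is Necessary

Let $\|\cdot\|$ be a norm on $\mathbb R^d$ and $p\ge1$. A system satisfying (A1)–(A3) is *nonexpansive in $p$-th mean* if every $(z,z',u)$ has a pairing with $u'=u$ and $\hat{\mathcal A}\|z-z'\|^p\le0$. The directional derivative here exists by convexity.

**Theorem 5.1.** *The following are equivalent.*

*(i) $p>1$ and $\|\cdot\|$ is differentiable away from the origin.*

*(ii) For every system that is nonexpansive in $p$-th mean and every continuous cost $g$, the functions $v_g^\varepsilon$ converge uniformly.*

*(iii) For every such system that is uncontrolled and has $C^\infty$ vector fields, jump rates and cost, the functions $v_g^\varepsilon$ converge pointwise.*

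*If the norm is not differentiable away from the origin, (iii) already fails for a system without jumps.*

*Proof.* Theorem 4.1 and Remark 2.1 show that (i) implies (ii), and (ii) clearly implies (iii). It remains to construct counterexamples when (i) fails.

*A scalar equation.* For $s>0$, put
$$\alpha(s)=e^{-1/s},\qquad r(s)=\tfrac16\alpha(s)\big(1+\sin(1/s)\big),$$
and extend both by $0$ for $s\le0$. These functions are $C^\infty$, and
$$0\le r\le\alpha/3,\qquad|r'|\le\alpha'/2.\tag{16}$$
The solution of
$$\dot s=1-s-\alpha(s)/\varepsilon,\qquad s(0)=0,\tag{17}$$
increases to the root $s_\varepsilon\in(0,1)$ of $\alpha(s)=\varepsilon(1-s)$. This root depends continuously on $\varepsilon$ and tends to $0$ as $\varepsilon\to0$. Hence
$$c_\varepsilon:=r(s_\varepsilon)/\varepsilon=\tfrac16(1-s_\varepsilon)\big(1+\sin(1/s_\varepsilon)\big)$$
has every point of $[0,\frac13]$ as a cluster value. Since $\dot s\ge(\alpha(s_\varepsilon)-\alpha(s))/\varepsilon$, (16) gives
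$$\int_0^\infty\big|r(s(t))/\varepsilon-c_\varepsilon\big|\,dt\le\tfrac12\int_0^\infty\dot s\,dt=\tfrac12s_\varepsilon\longrightarrow0.\tag{18}$$

In both cases below, the coefficients are given on $K$ and extend to compactly supported smooth functions on $\mathbb R^d$.

*Case 1: the norm is not differentiable at a unit vector $e_1$.* There are then two distinct linear forms $\ell\pm\ell'$ of dual norm $1$ that equal $1$ at $e_1$. Thus $\ell(e_1)=1$, $\ell'(e_1)=0$ and $\ell'\ne0$. Choose $e_2$ with $\ell(e_2)=0$ and $\ell'(e_2)=1$. Then
$$|\xi+ks|\le\|\xi e_1+se_2\|\quad\text{whenever }|k|\le1.\tag{19}$$
In the coordinates $(\xi,s)$ of this plane, take no jumps and
$$K=\{\xi\ge0,\ s\ge0,\ \xi+s\le1\},\qquad a=(r(s),-\alpha(s)),\qquad b=(-\xi,1-s),\qquad g=\xi.$$
Condition (A3) follows from (16).

Let $z,z'\in K$. If $s=s'$, then $a(z)=a(z')$. Otherwise, put
$$c=\frac{\alpha(s)-\alpha(s')}{s-s'}>0,\qquad k=\frac{r(s)-r(s')}{\alpha(s)-\alpha(s')}\in[-\tfrac12,\tfrac12].$$
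For $0\le\tau\le1/c$, we have
$$z-z'+\tau(a(z)-a(z'))=(1-\tau c)(z-z')+\tau c\,\big(\xi-\xi'+k(s-s')\big)e_1.$$
By (19), this vector has norm at most $\|z-z'\|$. So the system is nonexpansive in $p$-th mean for every $p$.

Starting from the origin, $s$ solves (17) and $\dot\xi=-\xi+r(s)/\varepsilon$. Integration by parts and (18) give
$$v_g^\varepsilon(0)=\frac12\int_0^\infty e^{-t}\,\frac{r(s(t))}{\varepsilon}\,dt=\frac{c_\varepsilon}2+o(1),$$
which does not converge.

*Case 2: $p=1$.* Identify a line through the origin isometrically with $\mathbb R$, and take $K=\{-1\}\cup[0,1]$. The point $-1$ is absorbing and has cost $0$. On $[0,1]$, set
$$a=-\alpha(s),\qquad\mu=r(s)\delta_{-1},\qquad b=1-s,\qquad\nu=0,\qquad g=1.$$
For $s,s'\in[0,1]$, let the two copies jump together at rate $\min(r(s),r(s'))$. A jump of one copy alone increases their distance by at most $2$. By (16),
$$\hat{\mathcal A}|s-s'|\le-|\alpha(s)-\alpha(s')|+2|r(s)-r(s')|\le0.$$
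If one copy is at $-1$, neither the fast flow nor the fast jump increases the distance. So the system is nonexpansive in mean.

Starting from $0$, the process follows (17) until it jumps. By (18),
$$v_g^\varepsilon(0)=\int_0^\infty\exp\Big(-t-\int_0^t\frac{r(s(\tau))}{\varepsilon}\,d\tau\Big)dt=\frac1{1+c_\varepsilon}+o(1),$$
which does not converge either. ∎

**Remark 5.1.** Theorem 4.1 gives no rate of convergence. We also do not know whether $C^1$ test functions always suffice in (10) and (11).

## References

1. D. Goreac and O. S. Serea, Some support considerations in the asymptotic optimality of two-scale controlled PDMP, in *New Trends in Differential Equations, Control Theory and Optimization* (World Scientific, 2016), 155–171.
2. D. Goreac, Asymptotic control for a class of piecewise deterministic Markov processes associated to temperate viruses, *SIAM J. Control Optim.* **53**, 1860 (2015).
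3. V. Gaitsgory, Suboptimization of singularly perturbed control systems, *SIAM J. Control Optim.* **30**, 1228 (1992).
4. O. Alvarez and M. Bardi, Singular perturbations of nonlinear degenerate parabolic PDEs: a general convergence result, *Arch. Ration. Mech. Anal.* **170**, 17 (2003).
5. O. L. V. Costa and F. Dufour, Singular perturbation for the discounted continuous control of piecewise deterministic Markov processes, *Appl. Math. Optim.* **63**, 357 (2011).
6. M. Quincampoix and J. Renault, On the existence of a limit value in some nonexpansive optimal control problems, *SIAM J. Control Optim.* **49**, 2118 (2011); arXiv:0904.3653.
7. R. Buckdahn, D. Goreac and M. Quincampoix, Existence of asymptotic values for nonexpansive stochastic control systems, *Appl. Math. Optim.* **70**, 1 (2014).
8. R. Buckdahn, M. Quincampoix and J. Renault, On representation formulas for long run averaging optimal control problem, *J. Differential Equations* **259**, 5554 (2015).
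9. J. Renault and X. Venel, Long-term values in Markov decision processes and repeated games, and a new distance for probability spaces, *Math. Oper. Res.* **42**, 349 (2017).
10. V. S. Borkar and V. Gaitsgory, Linear programming formulation of long run average optimal control problem, arXiv:1805.02311.
11. M. Quincampoix and H. Sedrakyan, Averaging problem for weakly coupled nonexpansive control systems, *Nonlinear Anal.* **113**, 147 (2015).
12. J.-M. Lasry and P.-L. Lions, A remark on regularization in Hilbert spaces, *Israel J. Math.* **55**, 257 (1986).
13. L. C. Evans, The perturbed test function method for viscosity solutions of nonlinear PDE, *Proc. Roy. Soc. Edinburgh Sect. A* **111**, 359 (1989).
14. S. Reich, Strong convergence theorems for resolvents of accretive operators in Banach spaces, *J. Math. Anal. Appl.* **75**, 287 (1980).
15. M. H. A. Davis, *Markov Models and Optimization* (Chapman & Hall, 1993).
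16. H. M. Soner, Optimal control with state-space constraint II, *SIAM J. Control Optim.* **24**, 1110 (1986).
17. R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis* (Springer, 1998).
18. D. Goreac and O. S. Serea, Linearization techniques for controlled piecewise deterministic Markov processes; application to Zubov's method, *Appl. Math. Optim.* **66**, 209 (2012).
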